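# Micro-randomized Trials with Time-Varying Allocation among Categorical Treatments: Type I Error and Its Exact Price in Sample Size

Claude

*Autonomous unpublished manuscript*

## Abstract

In a micro-randomized trial (MRT) with a categorical treatment, the primary hypothesis often constrains some treatment effects and leaves others free. The existing test fits a working model to all of the effects, and simulations have suggested that its type I error is unaffected when that model is wrong. We determined exactly which designs have this property. For a comparison of two levels under a polynomial working model, it holds if and only if their allocation ratio is constant over time. Otherwise the type I error can tend to one. We gave a test that is valid for every design, together with its sample size formula. One computable number $\kappa$ measures both the unavoidable increase in sample size and the worst-case error of the existing test. Our main result is the sharp bound on $\kappa$ in terms of the largest odds ratio $\Gamma$ in the randomization schedule. For a contrast among $m$ active levels, or for their equality, the bound is
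$$\left\{\frac{\Gamma^{1/2}-\Gamma^{-1/2}}{m\,(\Gamma^{1/(2m)}-\Gamma^{-1/(2m)})}\right\}^2,$$
and over all linear hypotheses it is $(1+\Gamma)^2/(4\Gamma)$. We illustrated the results with a design modeled on HeartSteps.

## 1. Introduction

A micro-randomized trial (MRT) randomizes each participant many times in order to learn the near-term effects of a mobile health intervention (Liao et al., 2016; Boruvka et al., 2018). The treatment often has more than two levels. HeartSteps, for instance, chose among a walking suggestion, an anti-sedentary suggestion, and no message (Klasnja et al., 2019). Lin and Qian (2025) developed a Wald test and a sample size formula for linear hypotheses about such levels, allowing the randomization probabilities to depend on time. They proved type I error control under a parametric working model for the effects. On the basis of simulations, they reported that control persists when the model is wrong.

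With a binary treatment this robustness is automatic, because the null hypothesis makes the working model correct. With a categorical treatment it is not. Two messages may be equally effective at every decision point while their common effect fades in a way that the model misses. We ask which randomization schedules keep the test valid in this situation, and how many extra participants a valid test needs under the other schedules.

We answer the first question with a necessary and sufficient condition. The underlying mechanism is contamination bias, which Goldsmith-Pinkham et al. (2024) described for regressions with several treatments. They also derived efficient contamination-free weights for a single contrast, and our valid test extends these to several contrasts and time-varying effect models. Bugni et al. (2019) used constant allocation as a sufficient condition for regression with strata fixed effects. Bofill Roig et al. (2022) calculated the related variance reduction and bias in a two-period platform trial.

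Our main contribution is the answer to the second question. The works above evaluate the cost of robustness for a given design. We find its exact worst case over all designs whose allocation odds vary by a given factor. The bounds do not depend on the trial length, the availability pattern, or how small the probabilities are. For example, if the odds change at most fourfold, validity costs at most 12.5% more participants for a pairwise comparison, and at most 17.1% for any single contrast. The proof rests on a sharp inequality between the $\chi^2$ radius of a family of distributions and its largest odds ratio. To our knowledge, the characterization, the bounds, and this inequality are new.

Section 2 sets up the problem. Section 3 treats the type I error of the existing test. Section 4 presents the valid test, its sample size formula, and the sharp bounds. Section 5 works through an example, and Section 6 discusses limitations. All proofs are in the Supplementary Material.

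## 2. Definition and Assumptions

### 2.1 Notation

We observe $n$ independent and identically distributed participants at decision points $t\in[T]=\{1,\dots,T\}$. At decision point $t$, the history is $H_t$, the availability indicator is $I_t$, the treatment is $A_t\in\{0,\dots,K\}$, and the proximal outcome is $Y_t$. We take $K\ge2$ and $\tau(t)=E(I_t)>0$. The probabilities $p_t(k)=P(A_t=k\mid H_t,I_t=1)$ are known, positive, and do not depend on the history. Limits are taken as $n\to\infty$.

Let $C_t\in\mathbb R^K$ have entries $\mathbb 1(A_t=k)-p_t(k)$, and let $P_t=E(C_tC_t^\top\mid I_t=1)$. Thus $P_t$ has entries $p_t(j)\{\mathbb 1(j=k)-p_t(k)\}$. A *profile* is a sequence $h=(h_1,\dots,h_T)$ in $\mathbb R^K$. Norms, distances, and orthogonal projections $\Pi$ of profiles refer to
$$\langle h,h'\rangle=\sum_t\tau(t)\,h_t^\top P_th_t'.$$

### 2.2 Marginal excursion effects and the pooled test

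Under the causal assumptions of Lin and Qian (2025), the marginal excursion effects form the profile $\mu$ with entries
$$\mu_{tk}=E(Y_t\mid I_t=1,A_t=k)-E(Y_t\mid I_t=1,A_t=0).$$
For $L\in\mathbb R^{l\times K}$ of rank $l$, the null hypothesis is
$$\mathcal H_0:\ \mu\in\mathcal N,\qquad \mathcal N=\{h: Lh_t=0\text{ for all }t\}.$$

Let $\bar L=(-L\mathbf 1,\,L)$, with columns indexed by $0,\dots,K$. A level is *involved* if its column is nonzero. Write $J$ for the set of involved levels and $m=|J|$. We call $\mathcal H_0$ a *single contrast* if $l=1$. We call it an *equality hypothesis* if it states that all levels in $J$ have the same mean outcome at each $t$. A pairwise comparison is both.

Let $f_1,\dots,f_T$ span $\mathbb R^p$, and let $\mathcal F=\{(f_t^\top b)_{t\in[T]}:b\in\mathbb R^p\}$. The working model $\mathcal M$ consists of the profiles whose $K$ coordinate sequences lie in $\mathcal F$. Working assumption (WA-a) of Lin and Qian states that $\mu\in\mathcal M$. A *design* is a choice of $T$, $p_t$, $\tau$, and $f_t$.

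Their procedure, which we call the *pooled test*, regresses $Y_t$ on $g_t$ and $C_t\otimes f_t$ by least squares over the available decision points. Here $g_t$ is a deterministic control vector of full rank over $t$. Let $\hat\beta$ be the coefficient of $C_t\otimes f_t$, and let $\tilde L=L\otimes\mathbb I_p$. The test forms the Wald statistic for $\tilde L\hat\beta$ with the participant-level sandwich variance. It rejects above $c_\eta$, the $(1-\eta)$-quantile of $\chi^2_{lp}$. The degrees of freedom are $\operatorname{rank}(\tilde L)=lp$, as in Lin and Qian (2026). We omit small-sample corrections, which do not change the limits.

### 2.3 Assumptions

**Assumption 1.** The outcomes have finite variances, and the limiting sandwich matrices are nonsingular.

A test is *valid* for a design if its limiting rejection probability is at most $\eta$ under every law satisfying Assumption 1 and $\mathcal H_0$.

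For power calculations we use local alternatives built from a baseline law.

**Assumption 2.** Under the baseline law, $\mu=0$. With $\alpha'$ the limiting coefficient of $g_t$, the vectors $Z_t=I_tC_t(Y_t-g_t^\top\alpha')$ satisfy $E(Z_tZ_s^\top)=\mathbb 1(t=s)\,\sigma^2\tau(t)P_t$.

This is the covariance structure that Lin and Qian derive from their working assumptions. Let $\mathcal P_{n,h}$ be the law obtained by adding $n^{-1/2}\sigma I_tC_t^\top h_t$ to each $Y_t$. Its standardized effect profile is $h/\sqrt n$. The *Gaussian baseline*, with independent availability indicators and independent $N(0,1)$ outcomes, satisfies both assumptions.

## 3. Type I Error of the Pooled Test

Define
$$W_t=(LP_t^{-1}L^\top)^{-1},\qquad G_t=P_t^{-1}L^\top W_t,\qquad V=\sum_t\tau(t)P_t\otimes f_tf_t^\top,$$
and
$$Q_{\rm P}=(\tilde LV^{-1}\tilde L^\top)^{-1},\qquad Q_{\rm D}=\sum_t\tau(t)W_t\otimes f_tf_t^\top,\qquad \kappa=\max_{\theta\ne0}\frac{\theta^\top Q_{\rm P}\theta}{\theta^\top Q_{\rm D}\theta}.\tag{1}$$

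For a subspace of a Euclidean space, join two coordinates when the corresponding entry of its orthogonal projection matrix is nonzero. Call the connected components of this graph *blocks*. The *time blocks* are those of $\mathcal F$, and the *level blocks* are those of the row space of $\bar L$.

If $f_t=(1,t,\dots,t^{p-1})^\top$ with $p<T$, there is one time block (Lemma A.3). For a single contrast or an equality hypothesis, $J$ is one level block and every other level is a singleton.

**Theorem 1** (Validity and worst-case type I error).

(i) *The following are equivalent:*

- (a) *the pooled test is valid;*
- (b) $\kappa=1$;
- (c) *$G_t$ is constant on each time block.*

*If they fail, there is a law satisfying $\mathcal H_0$, with independent Gaussian errors, under which the rejection probability tends to one.*

(ii) *Suppose some level is not involved. Then (a)–(c) hold if and only if $p_t(j)/p_t(k)$ is constant on each time block whenever $j$ and $k$ lie in the same level block.*

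(iii) *Under Assumption 2, the largest limiting rejection probability under $\mathcal P_{n,h}$, over $h\in\mathcal N$ with $\operatorname{dist}(h,\mathcal M)\le r$, is*
$$P\big[\chi^2_{lp}\{(\kappa-1)r^2\}>c_\eta\big],$$
*where $\chi^2_{lp}\{\lambda\}$ has non-centrality $\lambda$.*

**Remark 1.** The simulation designs listed by Lin and Qian (2025) have constant probabilities, so Theorem 1 explains their findings. Their theorem, which assumes (WA-a), is unaffected.

Validity depends on the hypothesis as well as the schedule. Suppose a trial tapers its messages to limit burden but keeps two message types equally likely. With $f_t=1$, the comparison of the two types is valid, while the comparison of either type with no message is not.

**Remark 2.** Part (i) is an invariant-subspace criterion in the spirit of Kruskal (1968). Part (iii) is an instance of the general link between precision gained from a restriction and sensitivity to its failure; see Andrews et al. (2020).

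## 4. Sample Size Formula with Guaranteed Type I Error

### 4.1 A test that is valid for every design

The *direct test* regresses $Y_t$ on $g_t$ and $(G_t^\top C_t)\otimes f_t$ over the available decision points. It applies the sandwich Wald test to the coefficient $\hat\theta\in\mathbb R^{lp}$ of the second regressor. Only the coding of the treatment changes.

For a single contrast $\bar L=c^\top$, the coding is
$$G_t^\top C_t=W_t\,\frac{c_{A_t}}{p_t(A_t)},\qquad W_t=\Big\{\sum_k c_k^2/p_t(k)\Big\}^{-1}.$$
This $W_t$ is the efficient weight of Goldsmith-Pinkham et al. (2024).

**Theorem 2** (Type I error, power, and optimality).

(i) *The direct test is valid for every design. Under Assumption 2, it also has limiting level $\eta$ under $\mathcal P_{n,h_0}$ for every $h_0\in\mathcal N$.*

(ii) *Suppose Assumption 2 holds, $h_{tk}=f_t^\top\gamma_k$, and $\theta=\tilde L\gamma\ne0$. Under $\mathcal P_{n,h}$, the direct and pooled statistics have non-central $\chi^2_{lp}$ limits with parameters $\theta^\top Q_{\rm D}\theta$ and $\theta^\top Q_{\rm P}\theta$, respectively.*

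(iii) *Take the Gaussian baseline and $h$ as in (ii). Any test with limiting level at most $\eta$ under $\mathcal P_{n,h_0}$ for all $h_0\in\mathcal N$ has limiting power under $\mathcal P_{n,h}$ at most*
$$\Phi\{(\theta^\top Q_{\rm D}\theta)^{1/2}-\Phi^{-1}(1-\eta)\}.$$
*A one-sided direct test attains this bound. If the level is required only for $h_0\in\mathcal N\cap\mathcal M$, the same statement holds with $Q_{\rm P}$ and a one-sided pooled test.*

Thus $\kappa$ is the largest factor, over target alternatives, by which the sample size must grow when type I error control may not rely on (WA-a). This holds both for the two $\chi^2$ tests and for the most powerful tests. Part (ii) gives the following calculator.

> **Algorithm 1: Large-sample calculator for the direct test.**
>
> **Input:** the design, $L$, the standardized target coefficients $\gamma$, the level $\eta$, and the desired power.
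>
> 1. Compute $Q_{\rm D}$ from (1), and set $\theta=\tilde L\gamma$.
> 2. Find $\lambda^*$ such that $P[\chi^2_{lp}\{\lambda^*\}>c_\eta]$ equals the desired power.
>
> **Output:** $n=\lceil\lambda^*/(\theta^\top Q_{\rm D}\theta)\rceil$.

### 4.2 Sharp bounds on the increase in sample size

We measure the variation in the schedule by its largest odds ratio among the involved levels,
$$\Gamma=\max_{s,t\in[T]}\ \max_{j,k\in J}\ \frac{p_t(j)/p_t(k)}{p_s(j)/p_s(k)}.$$
With $\delta=\log\Gamma$, define
$$B_d(\Gamma)=\left[\frac{\sinh(\delta/2)}{d\,\sinh\{\delta/(2d)\}}\right]^2,\qquad B_d(1)=1.$$
This is nondecreasing in $d$, and
$$B_2(\Gamma)=\frac{(1+\sqrt\Gamma)^2}{4\sqrt\Gamma},\qquad B_\infty(\Gamma):=\lim_{d\to\infty}B_d(\Gamma)=\frac{(\Gamma-1)^2}{\Gamma\log^2\Gamma}.$$
If $l=K$, then $G_t=L^{-1}$ and $\kappa=1$. The next theorem covers all other cases.

**Theorem 3** (Sharp price of validity). *Suppose $l<K$.*

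(i) *For a single contrast or an equality hypothesis, $\kappa\le B_{\min(m,K)}(\Gamma)$.*

(ii) *For an equality hypothesis with $f_t=1$, $\kappa\le B_2(\Gamma)$, whatever the number of levels.*

(iii) *For every hypothesis, $\kappa\le(1+\Gamma)^2/(4\Gamma)$.*

(iv) *Fix $\Gamma>1$. For each hypothesis in (i) or (ii), the bound is the supremum of $\kappa$ over the designs allowed there with odds ratio $\Gamma$. The bound in (iii) is the supremum when $K$ and $L$ also vary.*

When $K=2$, as in HeartSteps, every hypothesis has $\kappa\le B_2(\Gamma)$. For small $\delta$, the three quantities $B_2$, $B_\infty$, and $(1+\Gamma)^2/(4\Gamma)$ exceed one by approximately $\delta^2/16$, $\delta^2/12$, and $\delta^2/4$.

The cost of validity is therefore of second order in $\delta$. In contrast, Theorem 1(iii) shows that the pooled estimator can be shifted by $r\sqrt{\kappa-1}$ standard errors under the null, which is of first order.

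**Remark 3.** Read $t$ as a stratum and $\tau(t)$ as its share, and take $f_t=1$. Under homoskedasticity and constant effects, $Q_{\rm P}^{-1}$ and $Q_{\rm D}^{-1}$ are then proportional to the asymptotic variances of the fixed-effects and efficiently weighted estimators. So Theorem 3 also gives the worst-case variance cost of removing contamination bias in a stratified multi-arm experiment.

### 4.3 Size of the bounds and practical guidelines

**Table 1.** Largest possible percentage increase in sample size.

| Hypothesis | $\Gamma=2$ | $\Gamma=4$ | $\Gamma=9$ |
|---|---|---|---|
| Pairwise comparison, or equality with $f_t=1$ | 3.0 | 12.5 | 33.3 |
| Contrast among, or equality of, three active levels | 3.6 | 15.0 | 40.9 |
| Contrast or equality, any number of levels | 4.1 | 17.1 | 47.3 |
| Any linear hypothesis | 12.5 | 56.3 | 177.8 |

> **Box 1: Practical guidelines.**
>
> - Where possible, hold the allocation ratios among the involved levels fixed. The other probabilities may then vary freely.
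> - Otherwise compute $\kappa$, which requires no outcome data.
> - If $\kappa>1$, use the direct test and Algorithm 1.
> - Do not treat a value such as $\kappa=1.05$ as evidence that the pooled test is safe.
> - If the schedule is undecided, bound $\Gamma$ and budget with Theorem 3.

## 5. Design Example

We modify the hypothetical trial of Lin and Qian (2025), which has $T=210$, $\tau(t)=1$, $f_t=1$, and $L=(1,-1)$. Let the probabilities of levels $(0,1,2)$ be $(0.4,0.4,0.2)$ in the first half and $(0.4,0.2,0.4)$ in the second. Their averages are the HeartSteps probabilities, and $\Gamma=4$. Then
$$V=105\begin{pmatrix}0.40&-0.16\\-0.16&0.40\end{pmatrix},\qquad Q_{\rm P}=29.4,\qquad Q_{\rm D}=28,\qquad\kappa=1.05.$$
For 80% power at level 0.05 against a standardized difference of 0.053, we have $\lambda^*=7.849$. The pooled test needs 96 participants and the direct test needs 100.

Now suppose both messages have standardized effect $e$ in the first half and zero in the second. The null hypothesis is true, but the standardized pooled estimate of their difference converges to $e/7$. At $n=96$, the local approximation gives non-centrality $96\times29.4\,(e/7)^2$. The resulting type I errors are 0.12, 0.21, and 0.33 for $e=0.10$, $0.15$, and $0.20$. The direct test has limiting level 0.05.

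Such fading is plausible. Lin and Qian estimated that the walking effect fell by about 0.005 per decision point. Between the two halves of the trial, this amounts to nearly three times their estimated difference between the messages. The same ratio here gives $e\approx0.15$. HeartSteps itself used constant probabilities, so its analysis does not have this problem.

## 6. Discussion

We characterized the MRT designs in which a comparison of treatment levels is protected against a misspecified effect model. For the remaining designs we gave a valid test, showed that its cost is unavoidable, and found the worst case of that cost.

The results are asymptotic with $T$ fixed, and the numbers in Section 5 are analytic approximations. Validity does not require Assumption 2, but the interpretation of $\kappa$ as a sample size ratio does.

Three questions remain. First, Theorem 3(iii) is shown to be sharp as $K$ grows, and we have not found the best constant over all hypotheses for a fixed $K>2$. Second, history-dependent randomization introduces weights that change the variance calculation. Third, the log-linear model for binary outcomes (Lin and Qian, 2026) requires a separate analysis.

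---

# Supplementary Material

## A. Technical Details for Section 3 on Type I Error

Let $\mathcal M_0=\mathcal M\cap\mathcal N$, and let $\mathcal E$ be the orthogonal complement of $\mathcal M_0$ in $\mathcal M$. Because the $f_t$ span $\mathbb R^p$, the profile $h_{tk}=f_t^\top\gamma_k$ lies in $\mathcal M_0$ exactly when $\tilde L\gamma=0$. Hence $\dim\mathcal E=lp$.

### A.1 Lemmas

Both tests regress $Y_t$ on $g_t$ and $X_t^\top C_t$. For the pooled test $X_t=\mathbb I_K\otimes f_t^\top$, and for the direct test $X_t=G_t\otimes f_t^\top$. Write $\hat b$ for the coefficient of $X_t^\top C_t$, and set
$$M=\sum_t\tau(t)X_t^\top P_tX_t,\qquad b(h)=M^{-1}\sum_t\tau(t)X_t^\top P_th_t.$$
The identities
$$LG_t=\mathbb I_l,\qquad G_t^\top P_t=W_tL,\qquad G_t^\top P_tG_t=W_t\tag{A.1}$$
show that $M=V$ for the pooled test and $M=Q_{\rm D}$ for the direct test.

**Lemma A.1.** *Under Assumption 1, $\sqrt n\{\hat b-b(\mu)\}$ has a centered normal limit whose variance is consistently estimated by the sandwich. Under $\mathcal P_{n,h}$, $\sqrt n\,\hat b/\sigma$ converges in law to $N\{b(h),M^{-1}\}$, and the sandwich converges to $\sigma^2M^{-1}$.*

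*Proof.* We have $E(I_tC_t)=0$ and $E(I_tC_tY_t)=\tau(t)P_t\mu_t$. So the population Gram matrix is block diagonal, and the population coefficient is $b(\mu)$. The regressors are bounded and the outcomes have finite variances. The first claim follows by applying the law of large numbers and the central limit theorem to the normal equations.

At the baseline law, the estimating function for $b$ is $\sum_tX_t^\top Z_t$, with variance $\sigma^2M$. Least squares is linear in the outcome. The shift defining $\mathcal P_{n,h}$ therefore adds $n^{-1/2}\sigma\{b(h)+o_p(1)\}$ to $\hat b$. It changes the residuals by $O_p(n^{-1/2})$ uniformly, so the limit of the sandwich is unchanged. ∎

**Lemma A.2.**

(i) *For every profile, $\operatorname{dist}(h,\mathcal N)^2=\sum_t\tau(t)(Lh_t)^\top W_t(Lh_t)$.*

(ii) *If $h_{tk}=f_t^\top\gamma_k$ and $\theta=\tilde L\gamma$, then $\operatorname{dist}(h,\mathcal N)^2=\theta^\top Q_{\rm D}\theta$ and $\operatorname{dist}(h,\mathcal M_0)^2=\theta^\top Q_{\rm P}\theta$.*

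(iii) *For the pooled test, $\{\tilde Lb(h)\}^\top Q_{\rm P}\{\tilde Lb(h)\}=\|\Pi_{\mathcal E}h\|^2$ for every profile.*

(iv) *With $\rho=\|\Pi_{\mathcal N}\Pi_{\mathcal E}\|<1$,*
$$\kappa=\max_{h\in\mathcal M\setminus\mathcal N}\frac{\operatorname{dist}(h,\mathcal M_0)^2}{\operatorname{dist}(h,\mathcal N)^2}=\max_{0\ne h\in\mathcal E}\frac{\|h\|^2}{\operatorname{dist}(h,\mathcal N)^2}=\frac1{1-\rho^2}.\tag{A.2}$$

*Proof.* By (A.1), $(G_tLh_t)_t$ is orthogonal to $\mathcal N$ and differs from $h$ by an element of $\mathcal N$. It is therefore $\Pi_{\mathcal N^\perp}h$. This gives (i) and the first identity in (ii). The second identity is $\min\{\beta^\top V\beta:\tilde L\beta=\theta\}=\theta^\top Q_{\rm P}\theta$.

For (iii), $b(h)$ is the coefficient vector of $\Pi_{\mathcal M}h$, so (ii) applies.

For (iv), the first equality follows from (ii). Adding an element of $\mathcal M_0$ changes neither distance, which gives the second. The third follows from $\operatorname{dist}(h,\mathcal N)^2=\|h\|^2-\|\Pi_{\mathcal N}h\|^2$. Finally, $\rho<1$ because $\mathcal E\cap\mathcal N=\{0\}$. ∎

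**Lemma A.3.** *A diagonal matrix maps a subspace into itself if and only if its diagonal is constant on each block. Polynomials of degree less than $p$ on $[T]$, with $p<T$, have a single block.*

*Proof.* A symmetric matrix preserves a subspace exactly when it commutes with the Euclidean projection $\Pi$ onto it. For $\operatorname{diag}(a)$, this says $(a_i-a_j)\Pi_{ij}=0$ for all $i,j$.

If the polynomials had a proper block, its indicator would multiply $\mathcal F$ into itself. Since $\mathbf 1\in\mathcal F$, the indicator would be a polynomial of some degree $d$ with $1\le d<p$. Its product with $t^{p-d}$ has degree $p<T$ and so is not in $\mathcal F$, a contradiction. ∎

For $v\in\mathbb R^{K+1}$, write $[v]=(v_k-v_0)_{k\in[K]}$. Let $D_t=\operatorname{diag}\{p_t(0),\dots,p_t(K)\}$. We write $E_q$ and $\operatorname{Var}_q$ for the mean and variance of a vector's entries under probabilities $q$. Since $P_t^{-1}=\operatorname{diag}\{1/p_t(k)\}_{k\in[K]}+\mathbf 1\mathbf 1^\top/p_t(0)$, direct calculation gives
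$$\begin{gathered}L[v]=\bar Lv,\qquad [v]^\top P_t[v]=\operatorname{Var}_{p_t}(v)\le v^\top D_tv,\\ P_t^{-1}L^\top a=[D_t^{-1}\bar L^\top a],\qquad W_t^{-1}=\bar LD_t^{-1}\bar L^\top.\end{gathered}\tag{A.3}$$

### A.2 Proof of Theorem 1

**Step 1: (a) is equivalent to (b).** By Lemmas A.1 and A.2(iii), the rejection probability tends to $\eta$ if $\Pi_{\mathcal E}\mu=0$, and to one otherwise. Every profile $\mu$ arises from $Y_t=I_tC_t^\top\mu_t+\varepsilon_t$ with independent standard normal errors, and this law satisfies Assumption 1. Thus validity is equivalent to $\mathcal E\perp\mathcal N$. By (A.2), this is equivalent to $\kappa=1$.

**Step 2: (b) is equivalent to (c).** The space
$$\mathcal R=\Pi_{\mathcal N^\perp}\mathcal M=\{(G_t\Theta f_t)_t:\Theta\in\mathbb R^{l\times p}\}$$
has dimension $lp$. If $\mathcal E\perp\mathcal N$, then $\mathcal R=\mathcal E\subset\mathcal M$. Conversely, if $\mathcal R\subset\mathcal M$, then $\mathcal R\subset\mathcal E$. Comparing dimensions gives $\mathcal E=\mathcal R\perp\mathcal N$.

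Taking $\Theta$ with one nonzero row shows that $\mathcal R\subset\mathcal M$ exactly when each entry of $G_t$, as a sequence in $t$, multiplies $\mathcal F$ into itself. By Lemma A.3, this is (c).

**Step 3: Part (ii).** A right inverse of $L$ is determined by its range. Let $\mathcal C$ be the row space of $\bar L$. By (A.3), $G_s=G_t$ if and only if
$$D_s^{-1}\mathcal C+\mathbb R\mathbf 1=D_t^{-1}\mathcal C+\mathbb R\mathbf 1.$$
If level $k$ is not involved, every vector in $\mathcal C$ vanishes at $k$. Intersecting both sides with $\{v:v_k=0\}$ shows that the display is equivalent to $D_tD_s^{-1}\mathcal C=\mathcal C$. Lemma A.3 gives the claim.

**Step 4: Part (iii).** By Lemmas A.1 and A.2(iii), the limiting non-centrality is $\|\Pi_{\mathcal E}h\|^2$. Removing the $\mathcal M_0$ component of $h$ changes neither this quantity nor $\operatorname{dist}(h,\mathcal M)$. For $h\in\mathcal N$ orthogonal to $\mathcal M_0$,
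$$\operatorname{dist}(h,\mathcal M)^2=\|h\|^2-\|\Pi_{\mathcal E}h\|^2,\qquad\|\Pi_{\mathcal E}h\|\le\rho\|h\|.$$
If $\rho>0$, equality holds for a leading right singular vector of $\Pi_{\mathcal E}\Pi_{\mathcal N}$. The largest non-centrality is thus $r^2\rho^2/(1-\rho^2)=(\kappa-1)r^2$, and this also holds when $\rho=0$. The rejection probability increases with the non-centrality. ∎

## B. Technical Details for Section 4 on Sample Size

### B.1 Lemmas

The first lemma is the main tool. For probability vectors $x_t$, its left side is $1+\chi^2(\nu\,\|\,x_t)$. Step 2 of its proof is a weighted form of the fact that transitive tournaments have extremal scores (Landau, 1953). For comparison, $1-1/B_2(\Gamma)=\tanh^2(\delta/4)$ is the square of the contraction coefficient of Birkhoff (1957).

**Lemma B.1.** *Let $x_1,\dots,x_N\in(0,\infty)^m$ satisfy $x_{tj}x_{sk}\le\Gamma x_{tk}x_{sj}$ for all $s,t,j,k$. There is a probability vector $\nu$ such that*
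$$\Big(\sum_k\frac{\nu_k^2}{x_{tk}}\Big)\Big(\sum_kx_{tk}\Big)\le B_{\min(m,N)}(\Gamma)\quad\text{for every }t.$$

*Proof.* If $\Gamma=1$, take $\nu\propto x_1$. Assume from now on that $\delta=\log\Gamma>0$.

**Step 1: Choose a center.** Let $b_{kj}$ be the midpoint of the range of $\log(x_{tk}/x_{tj})$ over $t$. Then
$$\log(x_{tk}/x_{tj})=b_{kj}+\delta u_{t,kj},$$
where $b$ and $u_t$ are antisymmetric matrices and $|u_{t,kj}|\le1/2$. Take $w\ge0$ with $\sum_jw_j=\delta$. Multiplying by $w_j/\delta$ and summing over $j$ gives
$$x_{tk}=a_t\,e^{(bw)_k/\delta}\,e^{(u_tw)_k}$$
for some $a_t>0$.

Define $\Psi(w)_k=2\operatorname{arsinh}\{\lambda e^{(bw)_k/\delta}\}$, where $\lambda>0$ is the unique number for which these entries sum to $\delta$. This is a continuous map of the simplex into itself, so Brouwer's theorem gives a fixed point $w$. Its entries are positive, and
$$x_{tk}=(a_t/\lambda)\,\sinh(w_k/2)\,e^{(u_tw)_k}.\tag{B.1}$$

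**Step 2: Maximize over tournaments.** For antisymmetric $u$ with entries in $[-1/2,1/2]$, let
$$F(u)=\sum_k\sinh(w_k/2)\,e^{(uw)_k}.$$
We claim that $F(u)\le\sinh(\delta/2)$. Fix $u$, put $y_k=\sinh(w_k/2)e^{(uw)_k}/w_k$, and relabel so that $y_1\le\dots\le y_m$. Let $u^\circ_{kj}=\operatorname{sign}(k-j)/2$. By convexity and antisymmetry,
$$F(u^\circ)-F(u)\ge\sum_{j<k}w_jw_k(y_k-y_j)(\tfrac12-u_{kj})\ge0.$$
Set $s_k=w_1+\dots+w_k-\delta/2$, so that $s_0=-\delta/2$ and $s_m=\delta/2$. Then $(u^\circ w)_k=(s_{k-1}+s_k)/2$, and the sum telescopes:
$$F(u^\circ)=\tfrac12\sum_k(e^{s_k}-e^{s_{k-1}})=\sinh(\delta/2).$$

**Step 3: The bound $B_m$.** Let $\nu_k=\sinh(w_k/2)/S$, where $S=\sum_k\sinh(w_k/2)$. Jensen's inequality gives $S\ge m\sinh\{\delta/(2m)\}$. By (B.1) and Step 2,
$$\Big(\sum_k\frac{\nu_k^2}{x_{tk}}\Big)\Big(\sum_kx_{tk}\Big)=\frac{F(-u_t)F(u_t)}{S^2}\le B_m(\Gamma).$$

**Step 4: The bound $B_N$.** Rescale each $x_t$ to sum to one. For a probability vector $\pi$ on $[N]$, let $R_k=\sum_t\pi_t/x_{tk}$. The minimax theorem and the Cauchy–Schwarz inequality give
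$$\min_\nu\max_t\sum_k\frac{\nu_k^2}{x_{tk}}=\max_\pi\min_\nu\sum_k\nu_k^2R_k=\max_\pi\Big(\sum_kR_k^{-1}\Big)^{-1}.$$
By continuity it suffices to consider $\pi>0$. The $m$ vectors $(\pi_t/x_{tk})_{t\in[N]}$ satisfy the same odds ratio bound. Steps 1–3 supply a probability vector $\omega$ on $[N]$ with $R_k\sum_t\omega_t^2x_{tk}/\pi_t\le B_N$ for every $k$. Therefore
$$\sum_kR_k^{-1}\ge B_N^{-1}\sum_t\omega_t^2/\pi_t\ge B_N^{-1}.\qquad∎$$

**Lemma B.2.** *If a matrix $G$ satisfies $LG=\mathbb I_l$ and $G^\top P_tG\preceq BW_t$ for every $t$, then $\kappa\le B$.*

*Proof.* For $h\in\mathcal M$, let $h'_t=GLh_t$. Then $h-h'\in\mathcal M_0$. Hence $\operatorname{dist}(h,\mathcal M_0)^2\le\|h'\|^2\le B\operatorname{dist}(h,\mathcal N)^2$ by Lemma A.2(i). Now apply (A.2). ∎

### B.2 Proof of Theorem 2

By (A.1), the direct test has
$$b(h)=Q_{\rm D}^{-1}\sum_t\tau(t)(W_tLh_t)\otimes f_t.$$
This is zero for $h\in\mathcal N$, and it equals $\theta$ for the profile in (ii). For that profile, the pooled test has $b(h)=\gamma$. Parts (i) and (ii) follow from Lemma A.1.

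For (iii), let $h_0=\Pi_{\mathcal N}h$ and $\xi_{it}=I_{it}C_{it}^\top(h_t-h_{0t})$. Under $\mathcal P_{n,h_0}$, with standard normal errors $\varepsilon_{it}$, the log likelihood ratio is
$$n^{-1/2}\sum_{i,t}\xi_{it}\varepsilon_{it}-(2n)^{-1}\sum_{i,t}\xi_{it}^2.$$
Its limit is $N(-a^2/2,a^2)$ under $\mathcal P_{n,h_0}$ and $N(a^2/2,a^2)$ under $\mathcal P_{n,h}$, where $a^2=\|h-h_0\|^2=\theta^\top Q_{\rm D}\theta$. The Neyman–Pearson lemma gives the bound. By Lemma A.1, the one-sided Wald test based on $\theta^\top Q_{\rm D}\hat\theta$ has the required level and attains the bound.

For the last assertion, use $h_0=\Pi_{\mathcal M_0}h$ and the statistic $\theta^\top Q_{\rm P}\tilde L\hat\beta$. ∎

### B.3 Proof of Theorem 3(i)–(iii)

**Step 1: Single contrasts.** Write $\bar L=c^\top$ and $d=\min(m,K)$. The sets
$$\mathcal K_t=\{a\in\mathbb R^K:La=1,\ a^\top P_ta\le B_dW_t\}$$
are convex subsets of an affine space of dimension $K-1$.

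Choose any $K$ or fewer decision points, and apply Lemma B.1 to $x_{tk}=c_k^2/p_t(k)$ for $k\in J$. Note that $\sum_kx_{tk}=1/W_t$. Put $v_k=\nu_k/c_k$ on $J$ and $v_k=0$ elsewhere. Then $c^\top v=1$, and at each chosen point
$$[v]^\top P_t[v]\le v^\top D_tv=\sum_{k\in J}\nu_k^2/x_{tk}\le B_dW_t.$$
So any $K$ or fewer of the sets intersect. By Helly's theorem, all of them have a common point. Lemma B.2 gives $\kappa\le B_d$.

**Step 2: Equality hypotheses.** Here $m=l+1\le K$. Let $p_t(J)=\sum_{k\in J}p_t(k)$, and let $q_t$ be $p_t$ conditioned on $J$. For $h_t=[v_t]$,
$$\operatorname{dist}(h,\mathcal N)^2=\sum_t\tau(t)p_t(J)\operatorname{Var}_{q_t}(v_t).\tag{B.2}$$
Indeed, at each $t$ we may change $v_t$ freely outside $J$. Its variance is smallest when those entries equal its mean on $J$.

Take $h\in\mathcal M$, $v_t=(0,h_t)$, and any sequence $e\in\mathcal F$. Let $v'_{tk}=(v_{tk}-e_t)\mathbb 1(k\in J)$. Then $h-([v'_t])_t\in\mathcal M_0$, so (A.3) gives
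$$\operatorname{dist}(h,\mathcal M_0)^2\le\sum_t\tau(t)p_t(J)\big\{\operatorname{Var}_{q_t}(v_t)+(E_{q_t}v_t-e_t)^2\big\}.\tag{B.3}$$
For any probability vector $\nu$ on $J$, the Cauchy–Schwarz inequality gives
$$(E_{q_t}v-E_\nu v)^2\le\Big\{\sum_k\nu_k^2/q_t(k)-1\Big\}\operatorname{Var}_{q_t}(v).\tag{B.4}$$
Apply Lemma B.1 to all the $q_t$, and take $e_t=E_\nu v_t$, which lies in $\mathcal F$. Then (A.2) and (B.2)–(B.4) give $\kappa\le B_m$. This completes (i).

If $f_t=1$, then $v_t=v$ is constant. Consider the intervals
$$\{e\in\mathbb R:(E_{q_t}v-e)^2\le(B_2-1)\operatorname{Var}_{q_t}(v)\}.$$
Any two intersect, by (B.4) and Lemma B.1 with $N=2$. Hence they have a common point. Using it in (B.3) proves (ii).

**Step 3: General hypotheses.** We use the matrix Kantorovich inequality (Marshall and Olkin, 1990). It states that if $U^\top U=\mathbb I$ and $R$ is positive definite with condition number at most $\Gamma$, then
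$$U^\top RU\preceq\frac{(1+\Gamma)^2}{4\Gamma}(U^\top R^{-1}U)^{-1}.$$
Restrict $\bar L$ and $D_t$ to the levels in $J$. Take $U=D_1^{-1/2}\bar L^\top W_1^{1/2}$ and $R=D_tD_1^{-1}$. By (A.3),
$$G_1^\top P_tG_1\preceq W_1^{1/2}U^\top RU\,W_1^{1/2},\qquad U^\top R^{-1}U=W_1^{1/2}W_t^{-1}W_1^{1/2}.$$
Thus $G_1^\top P_tG_1\preceq\{(1+\Gamma)^2/(4\Gamma)\}W_t$, and Lemma B.2 proves (iii). ∎

### B.4 Proof of Theorem 3(iv)

All constructions have $\tau=1$ and $T=d$, with time indexed modulo $d$. Let $z(j)=\Gamma^{j/d}$ for $0\le j<d$, extended with period $d$. Let $\bar z$ and $\bar r$ be the averages of $z$ and $1/z$ over a period. Summing the geometric series gives $\bar z\bar r=B_d(\Gamma)$.

For $j\not\equiv k$, the ratio $z(j+t)/z(k+t)$ takes exactly two values as $t$ varies, and their quotient is $\Gamma$. Also $\max z/\min z<\Gamma$. Hence each design below has odds ratio exactly $\Gamma$.

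**Step 1: Single contrasts.** Let $d=\min(m,K)$ and $f_t=1$. Choose $d$ involved levels $k_0,\dots,k_{d-1}$. Give level $k_j$ weight $\epsilon c_{k_j}^2z(j+t)$, give each remaining level weight $1/(K+1-d)$, and normalize to obtain $p_t$. As $\epsilon\to0$, (A.3) gives $Q_{\rm D}=\sum_tW_t\sim\epsilon/\bar r$.

Next, $Q_{\rm P}=\min\{\sum_t\operatorname{Var}_{p_t}(v):c^\top v=1\}$. We may shift $v$ so that its average over the remaining levels is zero. The chosen levels have total probability $O(\epsilon)$. The Cauchy–Schwarz inequality then gives $(E_{p_t}v)^2\le O(\epsilon)\,v^\top D_tv$, uniformly in $v$. A second application gives
$$Q_{\rm P}\ge\{1-O(\epsilon)\}\Big\{\sum_k\frac{c_k^2}{\sum_tp_t(k)}\Big\}^{-1}\sim\epsilon\bar z.$$
Therefore $\liminf_{\epsilon\to0}\kappa\ge\bar z\bar r=B_d$.

**Step 2: Equality hypotheses.** Let $p_t=\epsilon q_t$ on $J$, and divide the remaining probability equally among the other levels. Suppose $h=([v_t])_t\in\mathcal M$, with each $v_t$ supported on $J$.

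For $h'\in\mathcal M_0$, the vector $v'_t=(0,h'_t)$ is constant on $J$. Hence
$$\langle h,h'\rangle=\epsilon\sum_t(E_{q_t}v_t)\,e_t,$$
where $e_t$ is the value of $v'_t$ on $J$ minus $E_{p_t}v'_t$. This is a fixed linear combination of the coordinates of $v'_t$, so $e\in\mathcal F$. Consequently, $h\in\mathcal E$ whenever $(E_{q_t}v_t)_t$ is Euclidean-orthogonal to $\mathcal F$. In that case (A.2) and (B.2) give
$$\kappa\ge1+(1-\epsilon)\frac{\sum_t(E_{q_t}v_t)^2}{\sum_t\operatorname{Var}_{q_t}(v_t)}.\tag{B.5}$$

For (i), take $d=m$, index $J$ modulo $d$, and let $\mathcal F$ consist of the sequences with sum zero. On $J$, set $q_t(j)=z(j+t)/(d\bar z)$ and $v_t(j)=1/z(j+t)-\bar r$. Then $h\in\mathcal M$, and
$$E_{q_t}v_t=-(B_m-1)/\bar z,\qquad\operatorname{Var}_{q_t}(v_t)=(B_m-1)/\bar z^2.$$
The means are constant, so (B.5) applies and gives $\kappa\ge1+(1-\epsilon)(B_m-1)$.

For (ii), take $d=2$ and $f_t=1$. Split $J$ into two nonempty groups. Give group $j$ conditional probability $z(j+t)/(2\bar z)$, divided equally within the group. Let $v_t$ equal $1$ on one group and $-1$ on the other. The two means sum to zero, and the ratio in (B.5) is $(\sqrt\Gamma-1)^2/(4\sqrt\Gamma)=B_2-1$.

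In both cases, let $\epsilon\to0$.

**Step 3: General hypotheses, reduction.** This construction is a finite analogue of the weighted Fourier projection problem of Helson and Szegő (1960). Let $d=K+1\ge5$ be odd, index the levels modulo $d$, and set $p_t(k)=z(k+t)/(d\bar z)$.

Let $\mathcal C\subset\mathbb R^d$ consist of the sequences whose discrete Fourier transform is supported on the frequencies $\omega=2\pi j/d$ with $\cos\omega<0$. Such sequences sum to zero. Take both $\mathcal F$ and the row space of $\bar L$ to be $\mathcal C$. In this step and the next, $\mathcal C^\perp$ and $\Pi_{\mathcal C}$ are Euclidean. Both $\mathcal C$ and $\mathcal C^\perp$ are invariant under cyclic shifts.

Given $x\in\mathbb R^d$ with $y=\Pi_{\mathcal C}x\ne0$, let $h_t=[y(\cdot+t)]$. Then $h\in\mathcal M$. For $h'\in\mathcal M_0$ and $v'_t=(0,h'_t)$,
$$\langle h,h'\rangle=\sum_{t,k}\psi(k+t)v'_t(k),\qquad\psi(k)=p_0(k)\{y(k)-E_{p_0}y\}.$$
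The array $v'$ lies in $\mathcal C^\perp$ as a function of $k$, and in $\mathcal C$ as a function of $t$. Summing over $k$ therefore removes the $\mathcal C$ component of $\psi$, and summing over $t$ removes the other component. Thus $h\in\mathcal E$.

The shifts of $x-y$ define a profile in $\mathcal N$, so $\operatorname{dist}(h,\mathcal N)^2\le d\operatorname{Var}_{p_0}(x)$. Since $\|h\|^2=d\operatorname{Var}_{p_0}(y)$, (A.2) gives
$$\kappa\ge\operatorname{Var}_{p_0}(y)/\operatorname{Var}_{p_0}(x).\tag{B.6}$$

**Step 4: General hypotheses, choice of $x$.** The matrix $R=\mathbb I-2\Pi_{\mathcal C}$ is symmetric and orthogonal. Its entry at a fixed nonzero lag $s$ is a Riemann sum, and as $d\to\infty$,
$$\frac1d\sum_\omega\operatorname{sign}(\cos\omega)\cos(\omega s)\longrightarrow\frac{2\sin(\pi s/2)}{\pi s}.$$

The largest eigenvalue of the Hilbert matrix $\{1/(i+j+1)\}_{0\le i,j\le N}$ tends to $\pi$ as $N\to\infty$ (Hardy et al., 1952, Chapter IX). Let $\xi\ge0$ be its unit eigenvector. For $d>4N+2$, define unit vectors $a,b\in\mathbb R^d$ with disjoint supports by
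$$a(2i)=(-1)^i\xi_i,\qquad b(-2i-1)=(-1)^i\xi_i\qquad(0\le i\le N),$$
and zero elsewhere. For fixed $N$,
$$\lim_{d\to\infty}a^\top Rb=\sum_{i,j}\frac{\xi_i\xi_j}{\pi(i+j+1/2)}\ge\frac1\pi\sum_{i,j}\frac{\xi_i\xi_j}{i+j+1}.$$
Since $a^\top Rb\le1$, we can let $N\to\infty$ slowly enough that $N=o(d)$ and $a^\top Rb\to1$. Then $Ra-b\to0$ and $Rb-a\to0$ in Euclidean norm.

Take $x=\Gamma a-b$. In Euclidean norm,
$$y=\tfrac12(x-Rx)=\tfrac12(1+\Gamma)(a-b)+o(1).$$
The weight $z$ tends uniformly to $1$ on the support of $a$ and to $\Gamma$ on the support of $b$. Therefore
$$\sum_kz(k)x(k)^2\to\Gamma(1+\Gamma),\qquad\sum_kz(k)y(k)^2\to(1+\Gamma)^3/4.$$
Also $\sum_k|y(k)|=O(\sqrt N)+o(\sqrt d)=o(\sqrt d)$, so $\{\sum_kz(k)y(k)\}^2/\sum_kz(k)\to0$. Substituting in (B.6) gives
$$\liminf_{d\to\infty}\kappa\ge\frac{(1+\Gamma)^2}{4\Gamma}.$$
This matches the bound in (iii). ∎
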